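\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{\mathcal F}
\def\Reg{\mathcal R}
\def\e{\epsilon}
\def\1{\mathbf 1}
\def\ii{\mathrm i}

\begin{document}

\title[An integral test for optimal switching]{An integral test for the cost of noisy observations\\ in Brownian optimal switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two mode switching problem with Brownian revenue $W$, finite horizon and constant positive switching costs, in which the manager sees only $h(W_t)$ in white noise of amplitude $\e$. For $h(y)=y$, Olofsson showed that the resulting loss of value is $O(\sqrt\e)$. We determine how far this rate can be improved by the choice of $h$, among real, locally square integrable functions that depend neither on time nor on $\e$. For a positive non-decreasing function $r$, some such $h$ has loss $O(r(\e))$ if and only if $\int_0^1\e\,d\e/r(\e)<\infty$. Thus no $h$ achieves $\e^2\log(1/\e)$, while $\e^2\log^p(1/\e)$ is achieved for each $p>1$. Each power $\e^p$ with $p<2$ is achieved by a bounded $h$, whereas functions of locally bounded variation never do better than order $\e$.
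\end{abstract}

\maketitle

\section{Introduction}

A facility earns revenue at the rate $W_t$ while it is open, where $W$ is a Brownian motion, and earns nothing while it is closed. Up to a finite horizon the manager may open or close it, paying a fixed cost each time. She does not see $W$, but only the process
\[
d\xi_t=h(W_t)\,dt+\e\,d\bar W_t,
\]
where $\bar W$ is an independent Brownian motion. We call $h$ the \emph{sensor}. The \emph{loss} is the amount by which her optimal expected profit falls short of that under full information. Olofsson \cite{O15} proved that the linear sensor $h(y)=y$ has loss $O(\sqrt\e)$, and proposed non-linear filters as a subject for further work.

Here we ask how far this rate can be improved when $h$ may be any real, locally square integrable function of the state, chosen once for all noise levels. The answer is an integral test: a non-decreasing rate $r(\e)$ is attainable exactly when $\int_0^1\e\,d\e/r(\e)$ converges. The proof consists of a lower bound for all sensors and an explicit sensor which matches it. To our knowledge both parts are new.

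Three lines of earlier work are relevant. The first concerns optimal switching problems (OSP). We use the full information theory of \cite{DHP10}. The incomplete information problem (IIOSP) was formulated for smooth sensors in \cite{LiNO15}. The numerical analysis there, the convergence rate in \cite{O15} and its optimal stopping precursor \cite{F78} all concern linear observations.

The second line is filtering with small noise. For smooth, strictly monotone sensors satisfying suitable non-degeneracy conditions, the mean square filtering error is of order $\e$, see \cite{P86}. Lower bounds on filtering errors are given in \cite{ZZ72} and \cite{BZ76}, and \cite{vH09} characterizes when the stationary error tends to zero. Such bounds do not by themselves control the loss, which depends on what the manager knows at a few random times.

The third line, and the closest in spirit, is analog communication at an unknown noise level. Ziv \cite{Z70} showed that regularity of a modulation limits its accuracy, and Theorem \ref{thm:regular} below is a counterpart of this. Taherzadeh and Khandani \cite{TK08} used non-differentiable maps built from binary digits to reach the optimal exponent with a single modulation. K\"oken and Tuncel \cite{KT17} asked which distortion profiles can be met with finite energy. The idea of superposing one layer for each noise level goes back to \cite{C72}. In these works the transmitter assigns a whole vector or waveform to a given message. Our sensor assigns a single number to each state, and the waveform is produced by the unknown path itself.

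Section \ref{sec:prelim} sets up the problem and Section \ref{sec:main} states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem formulation and preliminaries}\label{sec:prelim}

\subsection{Full information optimal switching problems}
Let $W$ and $\bar W$ be independent Brownian motions on $[0,\infty)$ with $W_0=x$ and $\bar W_0=0$, and let $(\F_t)$ be the filtration they generate. All filtrations are augmented in the usual way. The facility is closed in state $0$ and open in state $1$, and it starts in state $i_0$. A \emph{strategy} is a non-decreasing sequence of stopping times $\tau_n$ with values in $[0,T)\cup\{\infty\}$, such that the number $N$ of finite $\tau_n$ has finite mean. At $\tau_n$ the state changes from $i_{n-1}$ to $i_n=1-i_{n-1}$. We write $\mu_t$ for the right-continuous state process, with $\mu_{0-}=i_0$, and also denote the strategy by $\mu$. Its expected profit is
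\[
J(\mu)=\E\Big[\int_0^T\mu_tW_t\,dt-\sum_{n\le N}c_{i_{n-1}i_n}\Big].
\]
Let $v_i(t,y)$ be the supremum of the expected profit on $[t,T]$, starting in state $i$ with $W_t=y$. The gap functions and the switching regions are
\[
\gamma_i=v_i-v_{1-i}+c_{i,1-i},\qquad S_i=\{(t,y):\gamma_i(t,y)=0\}.
\]
We use the following consequence of the Snell envelope characterization of the value functions.

\begin{theorem}[\cite{DHP10}]\label{thm:DHP}
The functions $v_i$ are continuous, $v_i(T,\cdot)=0$ and $\gamma_i\ge0$. If $B$ is a standard Brownian motion, then for every $(t,y)$ the process
\[
v_i(t+s,y+B_s)+i\int_0^s(y+B_{s'})\,ds',\qquad 0\le s\le T-t,
\]
is a supermartingale, and is a martingale until $(t+s,y+B_s)$ first enters $S_i$.
\end{theorem}

\subsection{Incomplete information optimal switching problems}
A \emph{sensor} is a locally square integrable Borel function $h:\R\to\R$. By the occupation times formula, the observation
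\[
\xi_t=\int_0^th(W_s)\,ds+\e\bar W_t
\]
is well defined, and it is unaffected by changing $h$ on a null set. Let $(\F^\xi_t)$ be its filtration and $\mathcal A^\xi$ the set of strategies made of $(\F^\xi_t)$-stopping times. The \emph{loss} is
\[
L_h(\e)=v_{i_0}(0,x)-\sup_{\mu\in\mathcal A^\xi}J(\mu).
\]
It is non-decreasing in $\e$. Indeed, the manager can add independent noise to $\xi$, and conditioning on that noise shows that such randomization gains nothing. For $h(y)=y$, the estimate of \cite{O15} reads $L_h(\e)\le T\big((4\log2-2)/\pi\big)^{1/2}\sqrt\e$.

\subsection{Assumptions}
The horizon $T>0$, the constant costs $c_{01},c_{10}>0$, the starting point $x\in\R$ and the state $i_0$ are arbitrary but fixed. We call them the \emph{data} and put $\bar c=c_{01}+c_{10}$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on the data and may change from line to line. Comparison with the strategy that never switches gives $L_h(\e)\le C$. Lebesgue measure is written $|\cdot|$.

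\section{Main results}\label{sec:main}

Our first result requires no regularity of the sensor.

\begin{theorem}[Lower bound for every sensor]\label{thm:lower}
There are a compact interval $I$ and a constant $C$, depending only on the data, such that every sensor $h$ satisfies
\[
\int_0^1\frac{\e\,d\e}{L_h(\e)}\le C\Big(1+\int_Ih(y)^2\,dy\Big).
\]
\end{theorem}

The intuition is as follows. To lose less than $\delta^2$, the manager must notice moves of size $\delta$ near the switching threshold within time $\delta^2$. For this the sensor must oscillate with amplitude $\e/\delta$ on the scale $\delta$, since much finer oscillations are averaged out by the path. The threshold moves, so these oscillations are needed along a whole interval. Different scales are orthogonal, and therefore share the energy $\int_Ih^2$. The next theorem shows that there is no other obstruction.

\begin{theorem}[Integral test]\label{thm:test}
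\leavevmode
\begin{enumerate}[(a)]
\item Let $r:(0,1]\to(0,\infty)$ be non-decreasing. There is a sensor $h$ with $L_h(\e)=O(r(\e))$ as $\e\searrow0$ if and only if
\begin{equation}\label{eq:test}
\int_0^1\frac{\e\,d\e}{r(\e)}<\infty.
\end{equation}
If \eqref{eq:test} holds, $h$ can be chosen periodic and independent of the data.
\item For every $p<2$ there is a bounded periodic sensor with $L_h(\e)=O(\e^p)$.
\end{enumerate}
\end{theorem}

The sensors we construct are very irregular, and this cannot be avoided.

\begin{theorem}[Regular sensors]\label{thm:regular}
Let $I$ be as in Theorem \ref{thm:lower}. If $h$ has bounded variation on $I$, then $L_h(\e)\ge c_h\e$. If $h$ is H\"older continuous of order $\alpha\in(0,1]$ on $I$, then $L_h(\e)\ge c_h\e^{2/(1+\alpha)}$. Both bounds hold for all $\e\in(0,1]$, with $c_h>0$ depending on $h$ and the data.
\end{theorem}

\section{Proof of the main results}\label{sec:proofs}

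We first express the loss as a regret relative to the full information thresholds. We then show that a sensor which is small in a negative Sobolev norm reveals almost nothing, and deduce Theorems \ref{thm:lower} and \ref{thm:regular}. Finally we construct the sensor, use it to track $W$, and prove Theorem \ref{thm:test}.

\subsection{Reduction to the full information thresholds}
For a strategy $\mu$ and a set of times $U$, define the \emph{regret}
\[
\Reg(U)=\int_{U\cap[0,T]}|W_t|\,\1_{S_{\mu_t}}(t,W_t)\,dt+\sum_{n\le N:\ \tau_n\in U}\gamma_{i_{n-1}}(\tau_n,W_{\tau_n}),
\]
and put $\Reg=\Reg([0,T])$. The first term charges for switching late and the second for switching early.

\begin{lemma}\label{lem:regret}
We have $|\partial_tv_i|\le C(1+|y|)$, $0\le\partial_yv_i\le T$ and $0\le\partial_{yy}v_i\le C(1+|y|)$ in the weak sense, and
\begin{equation}\label{eq:pde}
\partial_tv_i+\tfrac12\partial_{yy}v_i+iy=-|y|\,\1_{S_i}\qquad\text{a.e.}
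\end{equation}
Every strategy satisfies $v_{i_0}(0,x)-J(\mu)=\E[\Reg]$.
\end{lemma}

\begin{proof}
Write the revenue as $y+B$. The profit of a fixed strategy is affine in $y$, with slope in $[0,T]$. This gives the bound on $\partial_yv_i$ and, as in \cite{O15}, convexity. Changing $t$ only changes the length of the horizon. Cutting a strategy short, or prolonging it without further switches, lowers its profit by at most $|y|+\sqrt T$ times the change in length. This bounds $\partial_tv_i$.

By Theorem \ref{thm:DHP}, the left side of \eqref{eq:pde} is a non-positive distribution which vanishes off $S_i$. Together with convexity, this bounds $\partial_{yy}v_i$. The sets $S_0$ and $S_1$ are disjoint because $\gamma_0+\gamma_1=\bar c$, and the derivatives of $v_i$ and $v_{1-i}$ agree a.e.\ on $S_i$. Hence the left side of \eqref{eq:pde} equals $(2i-1)y$ a.e.\ on $S_i$. Being non-positive, it equals $-|y|$.

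With these bounds It\^o's formula applies to $v_i$, by mollification and since $W_t$ has a density for $t>0$. Apply it between the switching times. At $\tau_n$ the process $v_{\mu_t}(t,W_t)$ decreases by $\gamma_{i_{n-1}}-c_{i_{n-1}i_n}$, and the last assertion follows.
\end{proof}

In the next lemma the Lipschitz bound comes from comparing time and space increments, an idea used for optimal stopping in \cite{DS19}.

\begin{lemma}\label{lem:boundary}
There are $b_0,b_1:[0,T)\to\R$ and $\beta>0$ such that $S_0=\{y\ge b_0(t)\}$, $S_1=\{y\le b_1(t)\}$, and the following hold for all $T'<T$.
\begin{enumerate}[(a)]
\item Both $b_0(t)$ and $-b_1(t)$ are at least $\beta T/(T-t)$, and hence at least $\beta$.
\item On $[0,T']$ the functions $b_i$ are Lipschitz with constant $K=C(T-T')^{-2}$.
\item There is $c'>0$, depending on $T'$, such that $\gamma_0(t,y)\ge c'z^2$ whenever $t\le T'$, $0\le z\le\beta/2$ and $y\le b_0(t)-z$.
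\item If $|y-b_i(t)|\le1$, then $\gamma_i(t,y)\le C(1+|y|)(y-b_i(t))^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=v_1-v_0$. Then $-c_{10}\le u\le c_{01}$, $S_0=\{u=c_{01}\}$ and $S_1=\{u=-c_{10}\}$. By \eqref{eq:pde}, the process $u(t+s,y+B_s)+\int_0^s(y+B_{s'})\,ds'$ is a submartingale until entry into $S_1$ and a supermartingale until entry into $S_0$. These properties are preserved if $u(t,y)$ is replaced by $-u(t,-y)$ and the two states are exchanged. So each statement proved below for $b_0$ has a mirror image for $b_1$.

\emph{Monotonicity.} Let $y\le y'$ and $t,t'\le T-\rho$. Let $\tau$ be the first time $s$ at which $(t+s,y+B_s)\in S_1$ or $(t'+s,y'+B_s)\in S_0$. At that time the value of $u$ on the second path is at least its value on the first. Optional stopping at $\tau\wedge\rho$ gives
\begin{multline}\label{eq:compare}
u(t',y')-u(t,y)\\
\ge\E\Big[\1_{\{\tau>\rho\}}\big((y'-y)\rho+u(t'+\rho,y'+B_\rho)-u(t+\rho,y+B_\rho)\big)\Big].
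\end{multline}
Taking $t=t'=T-\rho$ shows that $u$ is non-decreasing in $y$. This defines $b_0$ and $b_1$, which so far may be infinite.

\emph{Size.} Let $\tau$ now be the minimum of $T-t$, the entry time into $S_0$, and the exit time of $B$ from $(-1,1)$. Then $u(t+\tau,y+B_\tau)\ge c_{01}-\bar c\,(B_\tau^2+\tau/(T-t))$, so
\[
u(t,y)\ge c_{01}+\Big(y-1-\bar c-\frac{\bar c}{T-t}\Big)\E[\tau].
\]
Consequently
\begin{equation}\label{eq:size}
-C/(T-t)\le b_1(t)<b_0(t)\le C/(T-t).
\end{equation}
Stopping instead on entry into $S_1$ or at the horizon gives $u(t,y)\le(T-t)(y^++\sqrt T)$. Hence
\begin{equation}\label{eq:blowup}
b_0(t)^+\ge c_{01}/(T-t)-\sqrt T.
\end{equation}

\emph{Proof of (b).} Let $t,t'\le T'$ and take $\rho=(T-T')/2$ in \eqref{eq:compare}. On the event $\{\tau>\rho\}$ appearing there, \eqref{eq:size} gives $|y+B_\rho|\le C/\rho$. By monotonicity and Lemma \ref{lem:regret}, the integrand is then at least $(y'-y)\rho-C|t-t'|/\rho$. Therefore $u(t',y')\ge u(t,y)$ whenever $y'-y\ge K|t-t'|$. This proves (b). It also gives $|\partial_tu|\le K\partial_yu$ between the two thresholds, where $u$ is smooth. (The problem makes sense for negative starting times, so $t=0$ may be treated as an interior time.)

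\emph{Proof of (a), (c) and (d).} Fix $t\le T'$ and put $\varphi(z)=\partial_yu(t,b_0(t)-z)\ge0$. Since $u(t,\cdot)$ is $C^1$, we have $\varphi(0)=0$. For $0<z<b_0(t)-b_1(t)$, equation \eqref{eq:pde} gives
\[
|\varphi'(z)-2(b_0(t)-z)|\le2K\varphi(z).
\]
If $b_0(t)\le0$, then $e^{-2Kz}\varphi(z)$ is strictly decreasing, which contradicts $\varphi\ge0$. So $b_0>0$, and (a) follows from continuity and \eqref{eq:blowup}. For $z\le\beta/2$ we now have $\varphi'\ge\beta-2K\varphi$, so $\varphi(z)\ge\beta e^{-K\beta}z$. Since $\gamma_0(t,b_0(t)-z)=\int_0^z\varphi$ and $\gamma_0$ is non-increasing in $y$, (c) follows. Finally $\gamma_i$ and $\partial_y\gamma_i$ vanish at $b_i(t)$, so (d) follows from the bound on second derivatives.
\end{proof}

\subsection{Sensors that reveal little}
For $g\in L^2(\R)$ write $g(z)=\int e^{\ii\lambda z}\hat g(\lambda)\,d\lambda$ and
\[
\|g\|_-^2=\int|\hat g(\lambda)|^2(1+|\lambda|)^{-1/4}\,d\lambda\le\|g\|_{L^2}^2.
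\]
Let $P_s$ be the Brownian semigroup. The next proof uses the second moment method for Gaussian mixtures, see \cite{IS03}. The expansion in moments of the overlap of two paths is familiar from directed polymers, see \cite{AKQ14}.

\begin{lemma}\label{lem:blind}
Let $B,\bar B$ be independent standard Brownian motions on $[0,1]$, let $g\in L^2(\R)$, and put $Y_s=\int_0^sg(B_{s'})\,ds'+\bar B_s$. There is an absolute constant $C_0$ such that, for all Borel sets of paths $F$ and $G$,
\[
\big|\P(B\in F,\,Y\in G)-\P(B\in F)\,\P(\bar B\in G)\big|\le C_0\|g\|_-.
\]
\end{lemma}

\begin{proof}
Given $B$, the law of $Y$ has a Cameron--Martin density $\Lambda(B,\cdot)$ with respect to Wiener measure. The first probability is the Wiener integral over $G$ of the function $\omega\mapsto\E[\1_F(B)\Lambda(B,\omega)]$. This function has mean $\P(B\in F)$ and second moment $\E[\1_F(B)\1_F(B')e^Z]$, where $B'$ is an independent copy of $B$ and $Z=\int_0^1g(B_s)g(B'_s)\,ds$. By Cauchy--Schwarz, the quantity to be estimated is at most $(\E|e^Z-1|)^{1/2}$.

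For $f(z)=\int e^{\ii\lambda z}\nu(d\lambda)$ put $\|f\|_+=\int(1+|\lambda|)^{1/8}|\nu|(d\lambda)\ge\|f\|_\infty$. Using $1+|\lambda-\lambda'|\le(1+|\lambda|)(1+|\lambda'|)$ and Cauchy--Schwarz, we get for $0<s\le1$
\begin{align*}
\|P_s(gf)\|_+&\le\iint e^{-s\lambda^2/2}(1+|\lambda|)^{1/8}|\hat g(\lambda-\lambda')|\,d\lambda\,|\nu|(d\lambda')\\
&\le\|f\|_+\|g\|_-\Big(\int e^{-s\lambda^2}(1+|\lambda|)^{1/2}d\lambda\Big)^{1/2}\le Cs^{-3/8}\|g\|_-\|f\|_+.
\end{align*}
Start from $f=1$ and use the Markov property. For $0=s_0<s_1<\dots<s_p<1$ this gives
\[
\Big|\E\prod_{l=1}^pg(B_{s_l})\Big|\le\prod_{l=1}^pC\|g\|_-(s_l-s_{l-1})^{-3/8}.
\]
Since $s^{-3/4}$ is integrable on $(0,1)$,
\[
\E[Z^p]=p!\int_{0<s_1<\dots<s_p<1}\Big(\E\prod_{l=1}^pg(B_{s_l})\Big)^2ds\le p!\,A^p,\qquad A=C\|g\|_-^2.
\]
The same computation for $|g|$ justifies the use of Fubini's theorem. Thus
\[
\E|e^Z-1|\le\sum_{p\ge1}\frac{\sqrt{(2p)!}}{p!}A^p\le\sum_{p\ge1}(2A)^p.
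\]
This proves the lemma if $A\le1/4$. Otherwise it is trivial for $C_0$ large.
\end{proof}

Consider the sets of paths on $[0,1]$
\[
F_-=\{\sup|\omega|\le1/4\},\qquad F_+=\{\sup|\omega|\le3,\ \omega\ge2\text{ on }[1/2,1]\}.
\]
Let $p_0>0$ be the smaller of their Wiener measures, and put $\eta=p_0/(4C_0)$. We call a point $y$ \emph{$(\delta,\e)$-blind} if there are $\kappa\in\R$ and $g\in L^2(\R)$ with
\[
\|g\|_-\le\eta,\qquad g(z)=\frac\delta\e\big(h(y+\delta z)-\kappa\big)\quad\text{for }|z|\le3.
\]

\begin{proposition}\label{prop:lower}
There are a compact interval $I_0$ and constants $c_0>0$ and $\delta_0\in(0,1/3]$, depending only on the data, with the following property. If $0<\delta\le\delta_0$, and every point of $I_0$ outside a Borel set $E$ with $|E|\le1$ is $(\delta,\e)$-blind, then $L_h(\e)\ge c_0\delta^2$.
\end{proposition}

\begin{proof}
Put $t_1=3T/4$. By Lemma \ref{lem:boundary}(a) there is $t_2\in(t_1,T)$ with $b_0(t_2)\ge b_0(t_1)+3$. Let $I_0=[b_0(t_1),b_0(t_1)+2]$. Fix $T'\in(t_2,T)$ and the corresponding Lipschitz constant $K$. Choose $\delta_0\le\min\{1/3,\beta,1/(4K)\}$ with $t_2+\delta_0^2\le T'$. Choose also $M\ge KT+2$ with $-M\le b_1$ on $[0,T/2]$. Define
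\begin{gather*}
A=\{-M-1\le W_t\le-M\text{ for all }t\in[T/4,T/2]\},\\
\sigma=\inf\{t\in[T/2,T):W_t\ge b_0(t)-\delta\}.
\end{gather*}

\emph{Step 1: with probability at least $c$, the point $W_\sigma$ is blind.} Fix $t\in[t_1,t_2]$. On $[T/2,T']$, the line $s\mapsto b_0(t)-\delta+K(s-t)$ lies below $b_0-\delta$ before time $t$ and above it afterwards. On $A$ it starts above $W_{T/2}$, at a distance $a\in[1,C]$. If $W$ first hits the line during $(t,t']$, where $t'\le T'$, then $\sigma\in(t,t']$. Given $\F_{T/2}$, the hitting time of the line has a continuous density, whose value at $t$ is
\[
\frac{a}{\sqrt{2\pi(t-T/2)^3}}\exp\Big(-\frac{(a+K(t-T/2))^2}{2(t-T/2)}\Big)\ge c.
\]
So the monotone function $t\mapsto\P(A,\sigma\le t)$ has derivative at least $c$ a.e.\ on $[t_1,t_2]$. Hence $\P(A,\sigma\in\Theta)\ge c|\Theta|$ for Borel sets $\Theta\subset[t_1,t_2]$.

Take $\Theta=\{t\in[t_1,t_2]:b_0(t)-\delta\in I_0\setminus E\}$. The $K$-Lipschitz function $b_0-\delta$ maps $\Theta$ onto $I_0\setminus E$, so $|\Theta|\ge1/K$. Thus the event $A'=A\cap\{\sigma\in\Theta\}\in\F_\sigma$ has probability at least $c$.

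\emph{Step 2: the manager has to guess.} Let $\mu\in\mathcal A^\xi$, and let $O$ be the event that $\mu_t=1$ for some $t\in[\sigma,\sigma+\delta^2)$. Condition on $\F_\sigma$ and suppose that $A'$ occurs. The processes
\[
B_s=(W_{\sigma+\delta^2s}-W_\sigma)/\delta,\qquad\bar B_s=(\bar W_{\sigma+\delta^2s}-\bar W_\sigma)/\delta
\]
are independent standard Brownian motions. Take $\kappa$ and $g$ from the blindness of $W_\sigma$. Up to a null set, $O$ is the event that the path
\[
s\mapsto(\xi_{\sigma+\delta^2s}-\xi_\sigma-\kappa\delta^2s)/(\e\delta),\qquad0\le s\le1,
\]
lies in some Borel set $G$. When $B\in F_\pm$, this path equals the process $Y$ of Lemma \ref{lem:blind}. Applying the lemma to $(F_-,G)$ and $(F_+,G^c)$ gives, on $A'$,
\[
\P(B\in F_-,\,O\mid\F_\sigma)+\P(B\in F_+,\,O^c\mid\F_\sigma)\ge p_0-2C_0\eta=p_0/2.
\]

\emph{Step 3: both wrong guesses are costly.} On $A'$, the function $b_0$ stays within $\delta/4$ of $b_0(\sigma)$ during $[\sigma,\sigma+\delta^2]$. If $B\in F_+$ and $O^c$ occurs, the facility is closed while $(t,W_t)\in S_0$ for a time $\delta^2/2$. Then $\Reg\ge\beta\delta^2/2$.

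If $B\in F_-$ and $O$ occurs, then $W\le b_0-\delta/2$ throughout $[T/4,\sigma+\delta^2]$. An opening in this interval gives $\Reg\ge c\delta^2$ by Lemma \ref{lem:boundary}(c). If there is no such opening, the facility was open throughout $[T/4,T/2]$, and $\Reg\ge MT/4$.

Thus $\E[\Reg]\ge c\delta^2$, and Lemma \ref{lem:regret} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:regular}}
Let $I=I_0+[-1,1]$ and $f=h\1_I$. Fix a smooth, compactly supported $\chi$ which equals $1$ on $[-3,3]$, and put
\[
g_{y,\delta}(z)=\chi(z)\big(f(y+\delta z)-P_{\delta^2}f(y)\big),\qquad\Sigma(\delta)=\int_\R\|g_{y,\delta}\|_-^2\,dy.
\]
Plancherel's theorem in $y$ gives
\[
\Sigma(\delta)=2\pi\int|\hat f(\lambda)|^2\,\Psi(\delta\lambda)\,d\lambda,\qquad\Psi(\zeta)=\big\|\chi(z)(e^{\ii\zeta z}-e^{-\zeta^2/2})\big\|_-^2.
\]
Comparison with the $L^2$ norm gives $\Psi(\zeta)\le C\zeta^2$ for $|\zeta|\le1$. The rapid decay of $\hat\chi$ gives $\Psi(\zeta)\le C|\zeta|^{-1/4}$ for $|\zeta|\ge1$. Therefore
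\begin{equation}\label{eq:square}
\int_0^\infty\Sigma(\delta)\,\frac{d\delta}{\delta}\le C\int_Ih^2.
\end{equation}

A point $y\in I_0$ is $(\delta,\e)$-blind unless $\|g_{y,\delta}\|_->\eta\e/\delta$. The set of such $y$ has measure at most $\delta^2\Sigma(\delta)/(\eta\e)^2$. For $\delta\le\delta_0$, Proposition \ref{prop:lower} thus shows that
\[
L_h(\e)<c_0\delta^2\quad\Longrightarrow\quad\e^2<\delta^2\Sigma(\delta)/\eta^2.
\]
Moreover,
\[
\frac1{L_h(\e)}\le\frac1{c_0\delta_0^2}+\int_0^{\delta_0}\1_{\{L_h(\e)<c_0\delta^2\}}\frac{2\,d\delta}{c_0\delta^3}.
\]
Multiplying by $\e$ and integrating, we obtain
\[
\int_0^1\frac{\e\,d\e}{L_h(\e)}\le C+\frac1{c_0\eta^2}\int_0^{\delta_0}\Sigma(\delta)\,\frac{d\delta}\delta.
\]
Theorem \ref{thm:lower} now follows from \eqref{eq:square}.

For Theorem \ref{thm:regular}, take $\kappa=h(y)$ and let $g$ vanish off $[-3,3]$. Then $\|g\|_-$ is at most $\sqrt6\,\delta/\e$ times the oscillation of $h$ on $[y-3\delta,y+3\delta]$. In the H\"older case, every point of $I_0$ is therefore blind when $\delta$ is a small multiple of $\e^{1/(1+\alpha)}$. If $h$ has variation $V$ on $I$, the integral of this oscillation over $y\in I_0$ is at most $6\delta V$. The points which are not blind then lie in a set of measure at most $CV\delta^2/\e$, and we take $\delta$ to be a small multiple of $\sqrt\e$. In both cases Proposition \ref{prop:lower} gives the claim. \qed

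\subsection{Construction of the sensor}
We mark each dyadic point by a sequence of narrower and narrower teeth, whose heights identify the point. A dyadic point whose scale is far above the manager's resolution has a tall tooth which she can still resolve. She therefore reads the coarse digits of $W$ much more reliably than the fine ones. Tall teeth are so sparse that they use little energy.

Fix an integer $D\ge6$. Constants may from now on also depend on $D$. Fix a positive sequence $(a_m)_{m\ge0}$ with
\begin{equation}\label{eq:admissible}
\sum_ma_m^2<\infty,\qquad2^{-1/8}\le a_{m+1}/a_m\le2^{1/8}.
\end{equation}
No constant will depend on this sequence. For each \emph{generation} $j\ge0$, let
\[
Q_j=\{(2l+1)2^{-j}:l\in\Z\},
\]
and give $q=(2l+1)2^{-j}$ the \emph{label} $\ell(q)=l\bmod10\in\{0,\dots,9\}$. The sets $Q_j$ are disjoint, and consecutive points of $Q_j$ with the same label are $20\cdot2^{-j}$ apart.

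A \emph{rank} is a number $n\in\{1,2,4,8,\dots\}$, and the pair $(j,n)$ has \emph{level} $m=j+Dn$. Let $H(j,n,\ell)$ be the unique number with
\[
a_m2^n\le H(j,n,\ell)<a_m2^{n+1},\qquad\log_2H(j,n,\ell)\equiv\frac{10j+\ell}{100n}\pmod1.
\]
With $\phi(z)=\1_{\{|z|<1/3\}}-\1_{\{1/3\le|z|<2/3\}}$, define
\begin{equation}\label{eq:sensor}
f_{j,n}(y)=\sum_{q\in Q_j}H(j,n,\ell(q))\,\phi\big(2^{j+Dn}(y-q)\big),\qquad h=\sum_{j,n}f_{j,n}.
\end{equation}
Each term of $f_{j,n}$ is a \emph{tooth}, with centre $q$ and height $H(j,n,\ell(q))$.

The function $f_{j,n}$ has period $20$ and is supported on a fraction at most $2^{-Dn}$ of the line. It is constant on the open cells of the grid $\frac132^{-m}\Z$, and has mean zero on the cells of $\frac232^{-m}\Z$. Hence the $f_{j,n}$ with a fixed rank $n$ are orthogonal in $L^2(0,20)$. The series for $h$ therefore converges unconditionally in $L^2(0,20)$, and
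\begin{equation}\label{eq:energy}
\Big(\frac1{20}\int_0^{20}h^2\Big)^{1/2}\le\sum_n2^{n+1-Dn/2}\Big(\sum_ma_m^2\Big)^{1/2}\le\Big(\sum_ma_m^2\Big)^{1/2}.
\end{equation}
So $h$ is a periodic sensor.

We next describe how $h$ looks on the scale of one tooth. Fix $(j,n)$ with $n\ge4$, and put $m=j+Dn$ and $w=2^{-m}$. Sort all pairs $(j',n')$, with level $m'$, into four classes:
\begin{enumerate}[(I)]
\item $m'\le m-n$;
\item $n'\ge n$ and $m-n<m'\le m+2n'$;
\item $n'<n$ and $m-n<m'\le m$;
\item $n'<n$ and $m'>m$, or $n'\ge n$ and $m'>m+2n'$.
\end{enumerate}
The first three classes are finite, and $(j,n)$ belongs to (II). Write $h=h^{\rm step}+h^{\rm low}+h^{\rm thin}$, where $h^{\rm step}$ collects (I) and (II), $h^{\rm low}$ collects (III), and $h^{\rm thin}$ collects (IV).

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}[(a)]
\item We have $|h^{\rm low}|\le4n2^{5n/8}a_m$, and $h^{\rm thin}$ has a primitive $\Phi$ with $|\Phi|\le C2^{n/2}a_mw$, where $C$ is absolute.
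\item Let $U$ be a compact interval with $|U|<2^nw/6$. Either $h^{\rm step}$ has at most one discontinuity in $U$, or near $U$ it equals a constant plus a single tooth of class (II). If $U$ contains $q\in Q_j$, the second alternative holds with the tooth of $f_{j,n}$ centred at $q$.
\item If the height of a tooth of class (II) differs from $H(j,n,\ell)$ by less than $a_m2^n/(200n)$, then the tooth belongs to $f_{j,n}$ and its centre has label $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use throughout that $2^{-|m'-m|/8}\le a_{m'}/a_m\le2^{|m'-m|/8}$.

(a) Class (III) contains at most $n$ pairs of each rank $n'\le n/2$, and their heights are at most $2^{n'+1}2^{n/8}a_m$. This gives the first bound. The primitive of $f_{j',n'}$ which vanishes off its teeth is bounded by $a_{m'}2^{n'-m'}$. For $m'>m$ this is at most $2^{n'}2^{-7(m'-m)/8}a_mw$. The sum over class (IV) is therefore at most
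\[
Ca_mw\Big(\sum_{n'\le n/2}2^{n'}+\sum_{n'\ge n}2^{n'-7n'/4}\Big)\le C2^{n/2}a_mw.
\]

(b) Put $\rho=2^nw$. The discontinuities of teeth of class (I) lie in $\frac\rho3\Z\setminus\rho\Z$. A tooth of class (II) has generation $j'\le m-4n'\le m-n$, so its centre lies in $\rho\Z$. Each of its discontinuities is at distance exactly $\rho/3$, or at most $\rho/6$, from the centre.

Two teeth of class (II) cannot share a centre. They would have the same generation and ranks $n'<n''$, so their levels would differ by $D(n''-n')\ge3n''$. But both levels lie in $(m-n,m+2n'']$.

Suppose that $U\subset(q-\rho/3,q+\rho/3)$ for some $q\in\rho\Z$. This is the case if $U$ contains $q\in Q_j$. On this interval class (I) contributes a constant, and class (II) contributes at most one tooth, centred at $q$. If there is no such $q$, then $U$ is at distance more than $\rho/6$ from $\rho\Z$. All discontinuities in $U$ then lie in $\frac\rho3\Z$, so there is at most one.

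(c) A tooth of class (II) with rank $n'\ge2n$ has height at least $a_m2^{3n'/4}\ge a_m2^{n+2}$, which is too large. If $n'=n$, then $|j'-j|\le2n$. Unless $(j',\ell')=(j,\ell)$, we have $1\le|10(j'-j)+\ell'-\ell|\le50n$. The binary logarithms of the two heights then differ by at least $1/(100n)$. So the heights differ by at least $(1-2^{-1/(100n)})H(j,n,\ell)\ge a_m2^n/(200n)$.
\end{proof}

\subsection{Tracking the Brownian motion}
Fix a rank $n_*$ and an integer $k\ge Dn_*$, and put $j_*=k-Dn_*$. For $0\le j\le j_*$, let $n_j\ge n_*$ be the rank determined by
\begin{equation}\label{eq:nj}
Dn_j\le k-j<2Dn_j,
\end{equation}
and put $T_j=4n_j^24^{-j}$. The intervals $[pT_j,(p+1)T_j]$, $p\ge0$, are the \emph{epochs} of generation $j$. In the proof below each epoch is declared \emph{good} or \emph{bad}, depending on the paths. Generation $j$ is \emph{reliable at time $t$} if all its epochs starting in $(t-3T_j,t]$ are good.

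\begin{proposition}\label{prop:track}
Let $h$ be given by \eqref{eq:sensor}, let $n_*$ exceed a constant depending only on $D$, and let $\e\le a_k2^{-k}$. There is a right-continuous $(\F^\xi_t)$-adapted step process $\hat W$, with at most $(k+1)T4^k$ jumps in $(0,T]$, such that the following hold.
\begin{enumerate}[(a)]
\item Given $\F_s$, the epoch of generation $j$ starting at $s$ is bad with probability at most $e^{-n_j^2/10}$. If it is good, the oscillation of $W$ on it is at most $2n_j^22^{-j}$.
\item Suppose that all epochs of generation $0$ starting in $[0,t]$ are good, and that generations $0,\dots,j$ are reliable at time $t$. Then $|\hat W_t-W_t|\le13\cdot2^{-j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--3 we fix $j$, put $n=n_j$, and use the notation of Lemma \ref{lem:structure}. Since $m\le k$, we have $\e\le a_mw$. All inequalities which require $n$ to be large are ensured by the choice of $n_*$. In particular,
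\[
n>1600,\qquad4n^2w<2^nw/6,\qquad5n^2w<2^{-j}.
\]

\emph{Step 1: good epochs.} Divide the time axis into \emph{windows} of length $(w/n^5)^2$, \emph{blocks} of length $(w/n^2)^2$ and \emph{frames} of length $(2nw)^2$. These lengths and $T_j$ are powers of two, so the partitions are nested. The \emph{reading} of a window is the increment of $\xi$ over it, divided by its length. Put $\theta=a_m2^n/n^2$. An epoch, and each frame in it, is called good if the following two conditions hold.
\begin{enumerate}
\item[(G1)] On the epoch, and on each window, block and frame in it, the oscillation of $W$ lies between $\sqrt\Delta/n$ and $n\sqrt\Delta$, where $\Delta$ is the length of the interval.
\item[(G2)] The reading of each window in the epoch is within $\theta$ of the average of $h^{\rm step}(W)$ over that window.
\end{enumerate}
For one interval, the upper bound in (G1) fails with probability at most $2e^{-n^2/8}$. Splitting the interval into $n^2$ equal parts shows that the lower bound fails with probability at most $e^{-n^2/3}$.

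For (G2), consider a window $[s,s+\Delta]$. The It\^o--Tanaka and occupation times formulas give
\[
\int_s^{s+\Delta}h^{\rm thin}(W_t)\,dt=2\int_{W_s}^{W_{s+\Delta}}\Phi(y)\,dy-2\int_s^{s+\Delta}\Phi(W_t)\,dW_t.
\]
Except with probability $4e^{-n^2/2}$, the stochastic integral is at most $n\sqrt\Delta\,\|\Phi\|_\infty$ in absolute value, and the increment of $\bar W$ is at most $n\sqrt\Delta$. If (G1) holds as well, Lemma \ref{lem:structure}(a) bounds the error in (G2) by
\[
\frac{n(\e+4\|\Phi\|_\infty)}{\sqrt\Delta}+\|h^{\rm low}\|_\infty\le\big(Cn^62^{n/2}+4n2^{5n/8}\big)a_m\le\theta.
\]
All these estimates hold conditionally on the past at the start of the epoch. An epoch contains $4n^{12}4^{Dn}$ windows, so a union bound proves (a).

\emph{Step 2: reading a label.} Call a block \emph{steady} if its readings differ from one another by at most $2\theta$, and call its first reading its \emph{value}. At the end of each frame after the first, the manager inspects the last two frames. She \emph{records} the label $\ell$ if they contain three steady blocks, in any order, whose values satisfy
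\[
|y_1-y_2-H(j,n,\ell)|\le2\theta,\qquad|y_2-y_3-H(j,n,\ell)|\le2\theta.
\]
If several labels qualify, she records the smallest. At time $0$ she records the label of a point of $Q_j$ nearest to $x$. We claim the following for two consecutive good frames ending at time $s$.
\begin{enumerate}
\item[(R1)] If $\ell$ is recorded at $s$, then $|W_s-q|\le2^{-j}$ for some $q\in Q_j$ with label $\ell$.
\item[(R2)] If $W$ visits $Q_j$ during the first frame, then a label is recorded at $s$.
\end{enumerate}
Let $U$ be the range of $W$ over the two frames. Then $|U|\le4n^2w$, so Lemma \ref{lem:structure}(b) applies. In particular, $h^{\rm step}$ has at most four discontinuities in $U$.

To prove (R1), note that the range of $W$ on a block has length at least $w/n^3>8w/n^4$. At some time in the block, $W$ is therefore further than $w/n^4$ from all these discontinuities. By (G1), $h^{\rm step}(W)$ is constant on a window of the block containing that time. So the value of a steady block is within $3\theta$ of the value of $h^{\rm step}$ at a continuity point in $U$.

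If $\ell$ is recorded, $h^{\rm step}$ thus takes three such values whose successive differences are within $8\theta$ of $H(j,n,\ell)$. They are distinct, since $H(j,n,\ell)\ge n^2\theta$. Hence the second alternative of Lemma \ref{lem:structure}(b) holds, the tooth meets $U$, and its height is within $8\theta<a_m2^n/(200n)$ of $H(j,n,\ell)$. By Lemma \ref{lem:structure}(c), its centre $q$ lies in $Q_j$ and has label $\ell$. Finally, $|W_s-q|\le|U|+w\le2^{-j}$.

To prove (R2), suppose that $W$ visits $q\in Q_j$. Since $|U|\ge2w$, it also visits $q+w/2$ and $q+w$, or $q-w/2$ and $q-w$. These three points are at distance at least $w/6$ from the discontinuities of the tooth, and the oscillation on a block is at most $w/n$. The three blocks containing the visits are therefore steady. Their values are within $\theta$ of $y+H$, $y-H$ and $y$, for some $y$ and with $H=H(j,n,\ell(q))$. So the label $\ell(q)$ qualifies.

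\emph{Step 3: the last record is accurate.} Suppose that generation $j$ is reliable at $t$, and let $s\le t$ be the time of the last record. We claim that some $q\in Q_j$ with the recorded label satisfies
\begin{equation}\label{eq:accurate}
|W_s-q|\le2^{-j},\qquad|W_t-q|\le3\cdot2^{-j}.
\end{equation}
If $t<3T_j$, all epochs so far are good. The first inequality then follows from (R1), or from the rule at time $0$. Otherwise $W$ visits $Q_j$ in the first of the three good epochs, since its oscillation there is at least $2^{1-j}$. By (R2) a record follows before time $t$. The record at $s$ therefore rests on two good frames, and (R1) applies again.

If the second inequality failed, $W$ would visit one of the points $q\pm2^{1-j}\in Q_j$ at a time $s'\in(s,t)$, with $|W_t-W_{s'}|>2^{-j}>4n^2w$. By (G1), the frame containing $s'$ and the next frame would both end by time $t$. Then (R2) would give a record in $(s,t]$, a contradiction.

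\emph{Step 4: combining the generations.} Define $X^0$ by starting from $x$ and moving, at each record of generation $0$, to the nearest point of $Q_0$ with the recorded label. For $j\ge1$, let $X^j_t$ be the point of $Q_j$ nearest to $X^{j-1}_t$ among those with the label last recorded for generation $j$. Ties are broken to the left. Put $\hat W=X^{j_*}$. It jumps only at ends of frames, and all frames have length at least $4^{-k}$. This bounds the number of jumps.

Assume the hypotheses of (b). The points $q$ given by \eqref{eq:accurate} for successive records of generation $0$ are at distance at most $4$, while points with equal labels are at least $20$ apart. By induction over the records, $X^0_t$ is the current such point, so $|X^0_t-W_t|\le3$.

Next let $1\le l\le j$ and suppose that $|X^{l-1}_t-W_t|\le6\cdot2^{-l}$. The point $q$ in \eqref{eq:accurate} for generation $l$ is within $9\cdot2^{-l}$ of $X^{l-1}_t$. It therefore equals $X^l_t$, and $|X^l_t-W_t|\le3\cdot2^{-l}$. Finally $|X^l_t-X^{l-1}_t|\le10\cdot2^{-l}$ holds for every $l\ge1$. Summing this over $l>j$ proves (b).
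\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}
It remains to show that the loss is of the order of the \emph{square} of the tracking error, with no logarithmic factor. The point is that the number of epochs spent near a threshold can be bounded in terms of the regret itself.

\begin{proposition}\label{prop:upper}
The sensor \eqref{eq:sensor} satisfies $L_h(\e)\le C4^{-k}$ whenever $k\ge0$ and $\e\le a_k2^{-k}$. The constant depends only on the data and $D$.
\end{proposition}

\begin{proof}
The rank $n_*$ is chosen at the end, and until then constants do not depend on it. Since $L_h\le C$, we may assume that $k$ is large in terms of $n_*$, $D$ and the data.

Put $d=13\cdot2^{-j_*}$ and use the following strategy on $[0,T)$: open as soon as $\hat W_t\ge b_0(t)-d$, and close as soon as $\hat W_t\le b_1(t)+d$. Since $d<\beta$, the process $\hat W$ jumps between any two switches. Thus $N\le1+(k+1)T4^k$, and the strategy belongs to $\mathcal A^\xi$. With $W^*=\sup_{[0,T]}|W|$ we have $\Reg\le TW^*+\bar cN$, so $\E[\Reg]<\infty$.

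\emph{Step 1: coarse errors.} Let $\Omega_k$ be the event that $W^*\le k$ and that all epochs of generations $j\le k/2$ starting in $[0,T]$ are good. These generations have $n_j\ge k/(4D)$, so $\P(\Omega_k^c)\le Ce^{-ck^2}$. On $\Omega_k$, Proposition \ref{prop:track}(b) shows that the facility is opened only when $W\ge\beta/2$ and closed only when $W\le-\beta/2$. The number of crossings of $[-\beta/2,\beta/2]$ by $W$ before time $T$ has finite moments. By Cauchy--Schwarz,
\begin{equation}\label{eq:coarse}
\E[\Reg\1_{\Omega_k^c}]\le C4^{-k},\qquad\E[(1+W^*)N]\le C.
\end{equation}

For $k/2<j\le j_*$ put $R_j=40n_j^22^{-j}\le40k^22^{-k/2}$, and note that $3T_j\le R_j^2$. If $|b_i(t)|\le k+1$, then $T-t\ge c/k$ by Lemma \ref{lem:boundary}(a). For large $k$ we then have $t+2R_j^2<T$, and Lemma \ref{lem:boundary}(b) gives
\begin{equation}\label{eq:slow}
|b_i(t')-b_i(t)|\le Ck^2R_j^2\le2^{-j}\qquad\text{for }t'\ge0,\ |t'-t|\le2R_j^2.
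\end{equation}

\emph{Step 2: charging regret to bad epochs.} Work on $\Omega_k$. Call $t$ \emph{costly} if it is a switching time with a positive gap, or a non-switching time with $(t,W_t)\in S_{\mu_t}$. By the definition of the strategy, a costly time satisfies
\begin{equation}\label{eq:costly}
|W_t-b_{\mu_{t-}}(t)|\le|W_t-\hat W_t|+d,
\end{equation}
and a costly non-switching time also satisfies $|W_t-\hat W_t|>d$.

When all generations are reliable, $|W_t-\hat W_t|\le d$. Only switches can then be costly, and by Lemma \ref{lem:boundary}(d) they contribute at most $C(1+W^*)Nd^2$ to $\Reg$.

For any other costly time $t$, let $j>k/2$ be the smallest generation which is not reliable at $t$. Charge $t$ to the first bad epoch of generation $j$ starting at a time $s\in(t-3T_j,t]$, and put $i=\mu_{t-}$. Proposition \ref{prop:track}(b) and \eqref{eq:costly} give $|W_t-b_i(t)|\le39\cdot2^{-j}$. Since $n_j\le n_{j-1}\le2n_j$, we have $T_{j-1}\ge4T_j$. So $[s,t]$ is covered by at most two good epochs of generation $j-1$, and the oscillation of $W$ on it is at most $32n_j^22^{-j}$.

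In particular $W$ has the sign of $b_i$ throughout $[s,t]$, and by Step 1 there is no switch into state $i$ there. Hence $\mu_{s-}=i$, and there is no switch in $[s,t)$. Using \eqref{eq:slow}, we see that the event
\[
V_{j,s}=\{|W_s|\le k,\ |W_s-b_{\mu_{s-}}(s)|\le R_j\}\in\F_s
\]
occurs. The times charged to this epoch lie in an interval of length $3T_j$ and include at most one switch. By Lemma \ref{lem:boundary}(d), they contribute at most $C(1+|W_s|)T_j$ to $\Reg$.

We now condition on $\F_s$ and use Proposition \ref{prop:track}(a) and \eqref{eq:coarse}. This yields
\begin{equation}\label{eq:charge}
\E[\Reg]\le Cd^2+C\sum_{k/2<j\le j_*}e^{-n_j^2/10}\,T_j\Xi_j,\qquad\Xi_j=\sum_s\E\big[(1+|W_s|)\1_{V_{j,s}}\big],
\end{equation}
where $s$ runs over the multiples of $T_j$ in $[0,T)$.

\emph{Step 3: bounding $\Xi_j$.} Suppose that $V_{j,s}$ occurs with $\mu_{s-}=0$. The other case is symmetric. Given $\F_s$, with a fixed positive probability we have $W_t\ge W_s+2R_j$ for all $t\in[s+R_j^2,s+2R_j^2]$. For these $t$, \eqref{eq:slow} gives $W_t\ge b_0(t)\ge\beta$, and also $W_t\ge W_s>0$. Put $U=[s,s+2R_j^2]$, and let $N(U)$ be the number of switches in $U$. On this event either $N(U)\ge1$ or $\Reg(U)\ge cR_j^2(1+|W_s|)$. Therefore
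\[
\E\big[(1+|W_s|)\1_{V_{j,s}}\big]\le C\,\E\big[(1+W^*)N(U)+R_j^{-2}\Reg(U)\big].
\]
Each time lies in at most $3R_j^2/T_j$ of the intervals $U$. Summing over $s$ and using \eqref{eq:coarse}, we get $T_j\Xi_j\le C(R_j^2+\E[\Reg])$.

By \eqref{eq:nj}, at most $Dn$ generations have $n_j=n$, and they satisfy $R_j\le40n^24^{Dn}2^{-k}$. So \eqref{eq:charge} becomes
\[
\E[\Reg]\le Cd^2+C4^{-k}\sum_{n\ge n_*}n^516^{Dn}e^{-n^2/10}+C\,\E[\Reg]\sum_{n\ge n_*}ne^{-n^2/10}.
\]
Fix $n_*$ so large that Proposition \ref{prop:track} applies and the last term is at most $\E[\Reg]/2$. Since $d=13\cdot2^{Dn_*}2^{-k}$, we obtain $\E[\Reg]\le C4^{-k}$. Lemma \ref{lem:regret} completes the proof.
\end{proof}

We can now prove Theorem \ref{thm:test}. The necessity of \eqref{eq:test} follows from Theorem \ref{thm:lower}. Conversely, assume \eqref{eq:test}. For $k\ge0$ let $\e_k$ be the length of the interval $\{\e\in(0,1]:r(\e)\le4^{-k}\}$. Then
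\[
\sum_{k\ge0}4^k\e_k^2=\int_0^12\e\sum_{k\ge0}4^k\1_{\{r(\e)\le4^{-k}\}}\,d\e\le\frac83\int_0^1\frac{\e\,d\e}{r(\e)}<\infty.
\]
By Young's inequality, the sequence
\[
a_m=2^{-m/8}+\sum_{k\ge0}2^{-|m-k|/8}\,2^k\e_k
\]
satisfies \eqref{eq:admissible}. Let $h$ be the corresponding sensor with $D=6$. It depends only on $r$. If $4^{-k-1}<r(\e)\le4^{-k}$ with $k\ge0$, then $\e\le\e_k\le a_k2^{-k}$, and Proposition \ref{prop:upper} gives $L_h(\e)\le Cr(\e)$. If $r(\e)>1$, the same bound follows from $L_h\le C$. This proves (a).

For (b), choose $\alpha\in(0,1/8]$ with $2/(1+\alpha)\ge p$, and take $a_m=2^{-\alpha m}$ and $D\ge2/\alpha$. Then $|f_{j,n}|\le2^{1-\alpha j-n}$, so $h$ is bounded. For $\e\le1$, apply Proposition \ref{prop:upper} with the largest $k$ such that $\e\le2^{-(1+\alpha)k}$. This gives $L_h(\e)\le C\e^{2/(1+\alpha)}$. \qed

\section{Examples}\label{sec:examples}

We illustrate the results in three cases.

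\emph{Logarithmic rates.} By Theorem \ref{thm:test}, each of the rates
\[
\e^2\log^p(1/\e),\qquad\e^2\log(1/\e)\big(\log\log(1/\e)\big)^p
\]
is attained by some sensor if and only if $p>1$.

\emph{The linear sensor.} For $h(y)=y$, the conditional mean $M_t=\E[W_t\mid\F^\xi_t]$ is a Gaussian martingale with volatility $\tanh(t/\e)$, see \cite{O15}. Let the manager switch whenever $(t,M_t)$ enters the switching region of her current state. It\^o's formula, used as in Lemma \ref{lem:regret}, gives
\[
L_h(\e)\le\frac12\,\E\int_0^T\big(1-\tanh^2(t/\e)\big)\,\partial_{yy}v_{\mu_t}(t,M_t)\,dt\le C\e.
\]
So the first bound in Theorem \ref{thm:regular} is attained. No monotone or Lipschitz sensor improves on the linear one by more than a constant factor.

\emph{A sensor tuned to one noise level.} Let $\mathcal H$ be the class of sensors with $\int_y^{y+1}h^2\le1$ for all $y$. Then
\[
c\e^2\le\inf_{h\in\mathcal H}L_h(\e)\le C\e^2,\qquad0<\e\le1/20.
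\]
The lower bound follows from Theorem \ref{thm:lower} and the monotonicity of $L_h$. For the upper bound, let $k$ be the largest integer with $20\e\le2^{-k}$, and take $a_m=2^{-|m-k|/8}/20$ and $D=6$. Then $h\in\mathcal H$ by \eqref{eq:energy}, and Proposition \ref{prop:upper} applies. The logarithmic factors above are thus the price of using one sensor at all noise levels.

\section{Summary and conclusion}\label{sec:conclusion}

For the Brownian IIOSP with finite horizon and constant positive switching costs, we have determined all non-decreasing rates of convergence that a fixed, locally square integrable sensor can achieve. The rate $\sqrt\e$ of \cite{O15} can be improved to $\e^2\log^p(1/\e)$ for each $p>1$, but not for $p=1$.

Some questions remain. We have not shown that bounded sensors reach the logarithmic rates, or that the exponent $2/(1+\alpha)$ in Theorem \ref{thm:regular} is attained for $\alpha<1$. Moreover, the lower bound uses that the threshold moves while the sensor does not. It therefore does not cover time-dependent sensors or the stationary problem on an infinite horizon.

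\begin{thebibliography}{LiNO15}

\bibitem[AKQ14]{AKQ14}
T. Alberts, K. Khanin, J. Quastel,
\emph{The intermediate disorder regime for directed polymers in dimension $1+1$},
Annals of Probability, {\bf 42} (2014), 1212--1256.

\bibitem[BZ76]{BZ76}
B. Z. Bobrovsky, M. Zakai,
\emph{A lower bound on the estimation error for certain diffusion processes},
IEEE Transactions on Information Theory, {\bf 22} (1976), 45--52.

\bibitem[C72]{C72}
T. M. Cover,
\emph{Broadcast channels},
IEEE Transactions on Information Theory, {\bf 18} (1972), 2--14.

\bibitem[DS19]{DS19}
T. De Angelis, G. Stabile,
\emph{On Lipschitz continuous optimal stopping boundaries},
SIAM Journal on Control and Optimization, {\bf 57} (2019), 402--436.

\bibitem[DHP10]{DHP10}
B. Djehiche, S. Hamad\`ene, A. Popier,
\emph{A finite horizon optimal multiple switching problem},
SIAM Journal on Control and Optimization, {\bf 48} (2009/10), 2751--2770.

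\bibitem[F78]{F78}
H. F\"ahrmann,
\emph{On optimal stopping of a Wiener process with incomplete data},
Theory of Probability and its Applications, {\bf 23} (1978), 138--143.

\bibitem[IS03]{IS03}
Yu. I. Ingster, I. A. Suslina,
\emph{Nonparametric goodness-of-fit testing under Gaussian models},
Lecture Notes in Statistics, vol. 169, Springer, 2003.

\bibitem[KT17]{KT17}
E. K\"oken, E. Tuncel,
\emph{On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile},
Proceedings of the IEEE International Symposium on Information Theory, Aachen, 2017.

\bibitem[LiNO15]{LiNO15}
K. Li, K. Nystr\"om, M. Olofsson,
\emph{Optimal switching problems under partial information},
Monte Carlo Methods and Applications, {\bf 21} (2015); arXiv:1403.1795.

\bibitem[O15]{O15}
M. Olofsson,
\emph{A Brownian optimal switching problem under incomplete information},
arXiv:1501.06449 (2015), the version quoted here; published in Electronic Communications in Probability, {\bf 23} (2018), no. 67.

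\bibitem[P86]{P86}
J. Picard,
\emph{Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio},
SIAM Journal on Applied Mathematics, {\bf 46} (1986), 1098--1125.

\bibitem[TK08]{TK08}
M. Taherzadeh, A. K. Khandani,
\emph{Robust joint source-channel coding for delay-limited applications},
arXiv:0805.4023.

\bibitem[vH09]{vH09}
R. van Handel,
\emph{When do nonlinear filters achieve maximal accuracy?},
SIAM Journal on Control and Optimization, {\bf 48} (2009), 3151--3168.

\bibitem[ZZ72]{ZZ72}
M. Zakai, J. Ziv,
\emph{Lower and upper bounds on the optimal filtering error of certain diffusion processes},
IEEE Transactions on Information Theory, {\bf 18} (1972), 325--331.

\bibitem[Z70]{Z70}
J. Ziv,
\emph{The behavior of analog communication systems},
IEEE Transactions on Information Theory, {\bf 16} (1970), 587--594.

\end{thebibliography}
\end{document}
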